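# Minimax Recovery of Locally Sparse Functional Coefficients with Sharp Edges under Unobserved Time Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the search for the growth stages in which temperature affects soybean yield when planting dates are not recorded, this article studies a semi-parametric functional linear model whose coefficients are translated by an unobserved, bounded random shift. The shift and the error are independent of the covariates and have an unknown joint law. With Gaussian covariates, smoothed quantile regression targets a blurred coefficient. We show that the edges of the active windows supply a time reference that removes the blur at a polynomial rate, however smooth the shift distribution is.

Suppose the coefficient has $r$ derivatives on finitely many separated windows and leaves zero with exact order $\kappa\le r-2$ at every endpoint. Suppose the unknown covariance is ill-posed of degree at most $a$, and either the covariates are Gaussian or the covariates and errors satisfy moment conditions. Given $a,\kappa,r$ and the bounds in these conditions, our estimator finds the number of windows consistently. Up to a common translation, it estimates their endpoints at the rate $n^{-(r+1-\kappa)/(2r+2\nu+1)}$ and the coefficient at the $L^1$ rate $n^{-r/(2r+2\nu+1)}$, where $\nu=2a+\kappa+1$. Both rates are minimax. Matching lower bounds hold for Matérn and Wiener covariates, a known smooth shift density, and normal errors of sufficiently large unknown variance.

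*Keywords:* Functional data analysis, Local sparsity, Minimax rate, Multi-reference alignment

## 1 Introduction

In agriculture, the timing of the weather matters as much as its level. A crop responds to temperature mainly during a few stages of its growth, and knowing these stages tells a farmer when to intervene. Liu, Hu, You and Cao (2025) look for them by regressing quantiles of county soybean yields in Kansas on daily temperature curves. Their functional coefficients are locally sparse, that is, exactly zero outside a few time windows, and the fitted windows change with the quantile level.

They also mention that the main planting period varies across counties from mid-May to late June. The planting date is not in their model. A calendar day thus falls in different growth stages in different counties, and a window on the calendar need not be a window in the life of the plant.

This article asks whether the windows in the life of the plant can be recovered when no planting date is observed, and how accurately. We consider the model
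$$
Y=Z^T\alpha+\sum_{l=1}^m\int_0^{\mathcal T}X_l(t)\,\beta_l(t-S)\,dt+e. \tag{1}
$$
Each $\beta_l\in L^2(\mathbb R)$ vanishes outside $[0,1]$, $\mathcal T>1$, and the shift $S$ lies in $[0,\mathcal T-1]$. The pair $(S,e)$ is independent of the covariates. Its joint law is unknown, so late planting may also affect the yield directly, and the intercept is absorbed in $e$. We observe $n$ independent copies of $(Y,Z,X_1,\dots,X_m)$. The origin of $S$ is arbitrary, so the coefficients are defined only up to a common translation. This does not affect the number of windows, their lengths or the gaps between them.

The coefficient $\beta=\beta_1$ is assumed to be locally sparse with *sharp edges*. It has $r$ derivatives on finitely many separated windows and is zero elsewhere. Just inside each endpoint $t_j$ it behaves like a nonzero multiple of $|t-t_j|^\kappa$, where $r\ge\kappa+2$. Thus $\kappa=0$ is a jump and $\kappa=1$ is a kink.

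When $S$ is constant, (1) is the model simulated by Liu et al. (2025), whose coefficients have $\kappa=1$. When $S$ takes finitely many values, it is a finite mixture of functional regressions. In general, if $e$ has a mean, the mean regression has coefficients $\beta_l*G$, where $G$ is the law of $S$. Inverting this convolution requires knowledge of $G$, and is severely ill-posed when $G$ has a smooth density.

Work on local sparsity assumes a time axis common to all units. This includes James, Wang and Zhu (2009), Hall and Hooker (2016) and Lin et al. (2017) for the mean, and Liu et al. (2025) and Hu and Cao (2026) for quantiles.

Unobserved shifts have mainly been studied when each unit provides a noisy copy of the whole shifted signal. Bigot and Gadat (2010) obtain deconvolution rates for a known shift density, and these deteriorate as the density becomes smoother. The optimality results for multi-reference alignment in Abbe et al. (2019), Bandeira, Niles-Weed and Rigollet (2020), Ghosh and Rigollet (2023) and Dou, Fan and Zhou (2024) concern vectors or band-limited signals. The closest work is Al-Ghattas et al. (2025), who recover a compactly supported function from second moments through the identity of Kotlarski (1967). They prove upper bounds governed by the decay of its Fourier transform, without a matching lower bound. We start from the same identity. In (1), however, each unit provides only one noisy linear measurement of the shifted signal, and the target includes the null region. We know of no earlier rates for this target under (1).

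This article has three main results. First, we construct a Shift-invariant LAplace Transform Estimation (SLATE) method. Under the conditions summarized in the abstract and listed in Section S1, it recovers the windows and the coefficient at the rates of a linear inverse problem of degree
$$
\nu=2a+\kappa+1,
$$
uniformly over the law of the shift. With Gaussian covariates the errors need no moments. One coefficient with sharp edges also allows the other coefficients to be estimated at the same rate, provided that they have $r$ derivatives on $\mathbb R$. Second, we prove matching lower bounds for $\beta$ and its windows, with no logarithmic gap, in Gaussian submodels with sufficiently large noise. Finally, for Gaussian covariates we determine the target of smoothed quantile regression under (1), and show that a single window can produce effects at different times for different quantile levels.

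Section 2 describes the method and Section 3 gives its large sample properties. Section 4 returns to the soybean problem and Section 5 concludes. The conditions and proofs follow as supplementary material.

## 2 SLATE Method

### 2.1 Shift-Invariant Moment Approach

Let $W=(Z,X_1,\dots,X_m)$ and $B=(\alpha,\beta_1(\cdot-S),\dots,\beta_m(\cdot-S))$. These are elements of $\mathbb H=\mathbb R^d\times L^2[0,\mathcal T]^m$, and $Y=\langle W,B\rangle+e$. Our conditions involve a known bound $M\ge1$ and cover two cases.

- In the Gaussian case, put $h_0=5M$, $\psi(y)=h_0^2\{1-\cos(y/h_0)\}$ and $\psi_1(y)=\arctan y$.
- In the non-Gaussian case, put $\psi(y)=y^2/2$ and $\psi_1(y)=y$.

In both cases, the best quadratic predictor of $\psi(Y)$ from $W$ has quadratic coefficient $\frac12E\{\psi''(Y)B\otimes B\}$. For Gaussian $W$ this is the identity behind the principal Hessian directions of Li (1992). We can therefore estimate
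$$
R_l(s,t)=E\{\psi''(Y)\,\beta_l(s-S)\,\beta(t-S)\}.
$$

Define $w_0=E\psi''(Y)$, which is at least $1/4$ by Lemma 2, and $s_0=E\{\psi''(Y)S\}/w_0$. We fix the time origin by writing
$$
\beta_l^\circ=\beta_l(\cdot-s_0),\qquad F_l(z)=\int\beta_l^\circ(t)e^{-zt}dt,\qquad z\in\mathbb C.
$$
The subscript $l=1$ is usually dropped. Integration against $e^{-z(s-t)}$ removes the shift, and $E\{\psi''(Y)(S-s_0)\}=0$. Hence
$$
\begin{aligned}
H_l(z)&:=\iint R_l(s,t)e^{-z(s-t)}ds\,dt=w_0F_l(z)F(-z),\\
N(z)&:=-\iint sR_1(s,t)e^{-z(s-t)}ds\,dt=w_0F'(z)F(-z).
\end{aligned}\tag{2}
$$
Thus $F'/F=N/H$. For imaginary $z$, this is the form of Kotlarski's identity used by Al-Ghattas et al. (2025).

Two obstacles separate this identity from optimal rates, and local sparsity removes both. The first is that $F$ may have zeros. We work on a line $\operatorname{Re}z=\eta$ on which the first edge dominates $F(z)$ and the last edge dominates $F(-z)$. Exponential weighting is used in the same way in homomorphic deconvolution (Oppenheim and Schafer, 1975).

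The second is that integrating an estimate of $N/H$ accumulates errors over frequencies. We show that the leading part of this error is a copy of one and the same random function attached to each edge. It cancels in differences of endpoints. It can also be read off in the null region and subtracted from the estimated coefficient. These two cancellations are the main new step in the upper bound.

### 2.2 Estimation Procedure

Put $\gamma=\kappa+1$ and $p=a+\gamma$, so that $\nu=a+p=2p-\gamma$. Set
$$
K=n^{1/(2r+2\nu+1)},\qquad \bar K=K^{1+1/(8p+4)},\qquad \eta=12M^3,\qquad I=[-6\mathcal T,6\mathcal T].
$$
From now on $z=\eta+i\omega$ with $\omega$ real.

**Step 1 (moments).** For features $V_i$ and responses $T_i$, define the averaged stochastic gradient estimator
$$
\theta_0=0,\qquad \theta_i=\theta_{i-1}+\lambda\{T_i-\langle V_i,\theta_{i-1}\rangle\}V_i,\qquad \bar\theta=\frac1n\sum_{i=0}^{n-1}\theta_i. \tag{3}
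$$
The step size $\lambda$ is given in Lemma 1 and depends only on $M$. Apply (3) with $V=(1,W,W\otimes W)$ and $T=\psi(Y)$, and let $\hat R_l$ be twice the $(X_l,X_1)$ block of the quadratic coefficient. Apply it with $V=(1,W)$ and $T=\psi_1(Y)$, and let $\hat u$ be the coefficient of $X_1$. Define $\hat H_l$ and $\hat N$ by substituting $\hat R_l$ in the integrals in (2), and put $\hat w_0=n^{-1}\sum_i\psi''(Y_i)$.

**Step 2 (Laplace transform).** Fix $\chi\in C_c^\infty(\mathbb R)$ equal to one on $I$. For $|\omega|\le\bar K$ let
$$
\hat U(\omega)=\exp\Big\{i\int_0^\omega\frac{\hat N(\eta+iv)}{\hat H(\eta+iv)}dv\Big\},\qquad
\hat\varrho=\frac1{2\pi}\int_{-\bar K}^{\bar K}\hat U(\omega)\int\chi(t)e^{(\eta+z)t}dt\,d\omega .
$$
These estimate $U(\omega)=F(z)/F(\eta)$ and $\varrho=F(-\eta)/F(\eta)$. Since $H(\eta)=w_0\varrho F(\eta)^2$, we set
$$
\hat F(z)=\operatorname{sgn}\Big\{\int_0^{\mathcal T}\hat u(t)e^{-\eta t}dt\Big\}\,\Big|\frac{\hat H(\eta)}{\hat w_0\hat\varrho}\Big|^{1/2}\hat U(\omega).
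$$
For a real smooth $\phi$ supported in $[-2,2]$, write $\check\phi(z)=\int\phi(x)e^{zx/K}dx$. The local average $b_\phi(t)=\int\beta^\circ(t+x/K)\phi(x)dx$ is estimated by the real function
$$
\hat b_\phi(t)=\frac1{2\pi}\int_{-\bar K}^{\bar K}\hat F(z)e^{zt}\check\phi(z)\,d\omega,\qquad t\in I. \tag{4}
$$

**Step 3 (windows).** Fix a smooth $\Psi$ supported in $[-2,2]$ with $\Psi(x)=x^{r-\kappa}/(r-\kappa)!$ on $[-1,1]$. Put $\Phi=\Psi^{(r-1-\kappa)}$, so that $\Phi(x)=x$ on $[-1,1]$. Let $\hat b_0$ be (4) with $\phi_0(x)=\Psi^{(r)}(-x)$. Minimize
$$
\sup_{t\in I}\Big|K^\kappa\hat b_0(t)-\sum_{j=1}^{\hat J}\tilde c_j\Phi\{K(t-\tilde t_j)\}\Big|
$$
over $\hat J$, over increasing points $\tilde t_j\in[-5\mathcal T,5\mathcal T]$ at least $1/M$ apart, and over $1/M\le|\tilde c_j|\le M$. The estimated endpoint $\hat t_j$ is the zero of $\hat b_0$ nearest to $\tilde t_j$.

**Step 4 (coefficients).** Fix $\phi_+\in C_c^\infty(1,2)$ with $\int\phi_+=1$ and $\int x^k\phi_+(x)dx=0$ for $1\le k<r$. Put $\phi_-(x)=\phi_+(-x)$, and let $\hat b_\pm$ be the corresponding functions (4). For odd $j$ and $0\le x<(\hat t_{j+1}-\hat t_j)/2$, define
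$$
\begin{aligned}
\hat\beta(\hat t_j+x)&=\hat b_+(\hat t_j+x)-\frac{\tilde c_j}{\tilde c_{\hat J}}\,\hat b_+(\hat t_{\hat J}+x),\\
\hat\beta(\hat t_{j+1}-x)&=\hat b_-(\hat t_{j+1}-x)-\frac{\tilde c_{j+1}}{\tilde c_1}\,\hat b_-(\hat t_1-x).
\end{aligned}\tag{5}
$$
Put $\hat\beta=0$ elsewhere. The subtracted terms are evaluated in the null region, so they estimate zero and serve only to cancel noise.

For $l\ge2$, define $\hat\beta_l$ on $I$ by (4), with $\phi=\phi_+$ and with $\hat F$ replaced by $\hat F_l=\hat F\hat H_l/\hat H$. Put $\hat\beta_l=0$ outside $I$. If any step is undefined, the method returns zero coefficients and no windows. The proofs show that the probability of this event tends to zero.

## 3 Large Sample Properties

Let $\mathbf t=(t_1,\dots,t_J)$ be the endpoints of the windows of $\beta$. We use the losses
$$
d_0(\hat{\mathbf t},\mathbf t)=\min_s\max_j|\hat t_j-t_j-s|,\qquad d_q(\hat\beta,\beta)=\inf_s\|\hat\beta-\beta(\cdot-s)\|_q\quad(q=1,2),
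$$
with $d_0=\infty$ if $\hat J\ne J$. Conditions 1–3 in Section S1 concern, respectively, the degree of ill-posedness $a$, the distributions of the covariates and errors, and the sharp edges. Limits and $O_p$ terms are uniform over all models that satisfy them with given $(a,\kappa,r,M,\mathcal T)$.

### 3.1 Local Sparsity and Convergence Rates

**Theorem 1 (Recovery of the Windows and the Coefficient).** Suppose Conditions 1–3 hold in model (1), and let $\nu=2a+\kappa+1$.

(i) **Windows.** We have $\Pr(\hat J=J)\to1$ and
$$
d_0(\hat{\mathbf t},\mathbf t)=O_p\big(n^{-(r+1-\kappa)/(2r+2\nu+1)}\big).
$$
For each $\delta>0$, with probability tending to one, $\hat\beta$ is zero at all points at distance at least $\delta$ from the windows of $\beta^\circ$.

(ii) **Coefficient.** For $q=1$, and also for $q=2$ when $\kappa\ge1$,
$$
\|\hat\beta-\beta^\circ\|_q=O_p\big(n^{-r/(2r+2\nu+1)}\big).
$$

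The shift may be discrete, singular or infinitely smooth, and it may depend on the error in any way. The next theorem shows that the other coefficients need no edges of their own.

**Theorem 2 (The Other Functional Covariates).** Suppose Conditions 1–3 hold. Let $l\ge2$, and suppose that $\beta_l\in C^r(\mathbb R)$ has derivatives of order at most $r$ bounded by $M$. Then
$$
\|\hat\beta_l-\beta_l^\circ\|_2=O_p\big(n^{-r/(2r+2\nu+1)}\big).
$$

This gives a selection rule: retain $X_l$ when $\|\hat\beta_l\|_2>K^{-r}\log n$. With probability tending to one, the rule discards $X_l$ if $\beta_l=0$ and retains it if $\|\beta_l\|_2\ge2K^{-r}\log n$.

### 3.2 Minimax Optimality

For the lower bounds, take no scalar covariates and one centered Gaussian curve $X$ that satisfies Condition 1. Suppose that there is an even function $f$ such that, whenever $\int_0^{\mathcal T}u=0$,
$$
\operatorname{Var}\int_0^{\mathcal T}X(t)u(t)dt=\int|\mathcal Fu(\omega)|^2f(\omega)d\omega,\qquad 0\le f(\omega)\le C\omega^{-2}(1+|\omega|)^{2-2a}. \tag{6}
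$$
Here $\mathcal Fu(\omega)=\int u(t)e^{-i\omega t}dt$. This covers the Matérn process with spectral density $(1+\omega^2)^{-a}$ for every $a>1/2$. With $a=1$ it also covers a Wiener process started before time zero.

**Theorem 3 (Lower Bounds).** Let $X$ be as above, and let $S$ have a known density $g\in C_c^\infty(0,\mathcal T-1)$. Let $\mathcal P(M)$ consist of the models (1) with this $X$ and $g$, and with normal errors independent of $S$, that satisfy Conditions 1–3. There are $M_1,c>0$ such that, for $M\ge M_1$, $q\in\{1,2\}$ and all large $n$,
$$
\inf_{\hat{\mathbf t}}\sup_{\mathcal P(M)}\Pr\big\{d_0(\hat{\mathbf t},\mathbf t)\ge cn^{-(r+1-\kappa)/(2r+2\nu+1)}\big\}\ge\frac17,
$$
$$
\inf_{\hat\beta}\sup_{\mathcal P(M)}\Pr\big\{d_q(\hat\beta,\beta)\ge cn^{-r/(2r+2\nu+1)}\big\}\ge\frac17 .
$$
The infima are over all estimators.

**Remark 1.** The rates in Theorem 1 are therefore minimax once $M$ is large enough. Knowing the covariance and a smooth shift density does not improve them. With $a$ in place of $\nu$, the formulas become the classical rates for a functional coefficient (Hall and Horowitz, 2007; Kato, 2012) and, when $\kappa=0$, for a jump observed indirectly (Goldenshluger, Tsybakov and Zeevi, 2006).

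The value of $\nu$ has a simple interpretation. A detail of $\beta$ at frequency $\omega$ survives the averaging over $S$ through its product with the component of the edges at the same frequency. That component has size $|\omega|^{-\kappa-1}$, and the covariate attenuates each of the two factors by $|\omega|^{-a}$. Sharper edges thus improve the estimation of the whole coefficient.

## 4 Implications for Soybean Yield Analysis

We now ask what a calendar-time analysis targets under (1). Let $\rho_\tau(x)=x\{\tau-1(x<0)\}$, let $\mathcal K_h$ be the $\mathcal N(0,h^2)$ density, and put $\ell_h=\rho_\tau*\mathcal K_h$. Without its penalties, the population version of the criterion of Liu et al. (2025) is
$$
\mathcal L_\tau(c,b)=E\{\ell_h(Y-c-\langle W,b\rangle)-\ell_h(Y)\},\qquad (c,b)\in\mathbb R\times\mathbb H.
$$

**Theorem 4 (The Target of Quantile Regression).** Suppose that $W$ is Gaussian, Condition 1 holds and $\beta\ne0$. Let $\tau\in(0,1)$ and $h>0$.

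(i) The criterion $\mathcal L_\tau$ attains its minimum. In every minimizer the coefficient of $X_1$ is $\beta*G_\tau$, where $G_\tau$ is a probability law with the same null sets as $G$. Consequently,
$$
\operatorname{conv}\operatorname{supp}(\beta*G_\tau)=\operatorname{conv}\operatorname{supp}\beta+\operatorname{conv}\operatorname{supp}G.
$$

(ii) Suppose also that $EW=0$, that $e=\Theta S$ for a constant $\Theta$, and that $S$ has a continuous law whose support is an interval. Let $q_\tau$ be the $\tau$-th quantile of $S$. Then $\beta*G_\tau\to\beta(\cdot-q_\tau)$ in $L^2$ as $\Theta\to\infty$.

Part (i) is a counterpart for linear projections of the representation of quantile derivatives in Hoderlein and Mammen (2007). At every level, the span of the apparent active period exceeds the true span by the full range of the planting dates. With the dates quoted for Kansas, that range is about six weeks.

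Part (ii) shows that effects can appear at different times for different quantile levels even though every county has the same sensitive stage. We have not reanalyzed the Kansas data, and do not claim that this mechanism explains the published fits.

As a numerical example, take a Wiener covariate as in Section 3.2, kinks at the endpoints, and $r=4$. Then $\nu=4$, and both the window lengths and the coefficient have minimax rate $n^{-4/17}$. As $r$ grows, both exponents approach $1/2$.

## 5 Conclusions and Discussion

Under Conditions 1–3, the active windows of a functional coefficient can be recovered without observing the time origin of any unit. In the minimax sense, the missing origins raise the degree of ill-posedness from $a$ to $2a+\kappa+1$. Local sparsity is usually imposed to aid interpretation. Here it also drives the estimation, because the edges provide the time reference and the null region reveals the accumulated error.

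Several questions remain. The method is not adaptive to $(a,\kappa,r,M)$, and all edges of $\beta$ must have the same order. The choice of $\eta$ is conservative and gives large constants, so practical use would need a data-driven choice. We have not constructed confidence bands. We also do not treat shifts that depend on the weather, or units that develop at different speeds.

---

# Supplementary Materials

## S1 Conditions

Write $\langle\omega\rangle=1+|\omega|$. Functions on $[0,\mathcal T]$ or $[0,\mathcal T]^2$ are extended by zero. For functions of one and two variables, put
$$
\|u\|_{(s)}^2=\int|\mathcal Fu|^2\langle\omega\rangle^{2s}d\omega,\qquad
\|A\|_{(s)}^2=\iint|\mathcal FA|^2\langle\omega_1\rangle^{2s}\langle\omega_2\rangle^{2s}d\omega_1d\omega_2 .
$$
A *quadratic polynomial* is a variable $Q=c+\langle W,u\rangle+\langle W\otimes W,A\rangle$, where $u\in\mathbb H$ and $A$ is symmetric and Hilbert–Schmidt. We write $u_l$ for the $X_l$ component of $u$, and $A_{l1}$ for the $(X_l,X_1)$ block of $A$.

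**Condition 1.** We have $a>1/2$, $E\|W\|^2\le M$, and $\operatorname{Var}\langle W,u\rangle\ge M^{-1}\|u_l\|_{(-a)}^2$ for all $u\in\mathbb H$ and all $l$.

**Condition 2.** We have $\|\alpha\|^2+\sum_l\|\beta_l\|_2^2\le M$, and a known one of the following cases holds.

(i) $W$ is Gaussian and $\Pr(|e|>M)\le1/4$.

(ii) $E\|W\|^8+Ee^8\le M$. Every quadratic polynomial satisfies $EQ^4\le M(EQ^2)^2$ and $EQ^2\ge M^{-1}\|A_{l1}\|_{(-a)}^2$ for all $l$.

**Condition 3.** The numbers $\kappa\ge0$ and $r\ge\kappa+2$ are integers. There are points $0\le t_1<\dots<t_J\le1$ at least $1/M$ apart, with $J\ge2$ even and unknown, such that $\beta=0$ outside the windows $[t_1,t_2],[t_3,t_4],\dots,[t_{J-1},t_J]$. On each window $\beta$ is $C^r$, with derivatives of order at most $r$ bounded by $M$. The jumps $c_{jk}=\beta^{(k)}(t_j+)-\beta^{(k)}(t_j-)$ vanish for $k<\kappa$, and $c_j:=c_{j\kappa}$ satisfies $|c_j|\ge1/M$.

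**Remark 2.** Condition 1 requires neither stationarity nor gaps between eigenvalues. It is immediate for the Matérn process. For a Wiener process started at time $-1$, the variance is $(\int u)^2+\int_0^{\mathcal T}(\int_t^{\mathcal T}u)^2dt$. Condition 1 with $a=1$ then follows by duality from
$$
\int u\phi=\phi(0)\int u+\int_0^{\mathcal T}\phi'(t)\Big(\int_t^{\mathcal T}u\Big)dt .
$$
Condition 2(i) allows Cauchy errors. Condition 3 allows $\beta$ to vanish or change sign inside a window.

## S2 Some Lemmas

In Lemmas 2–5 and the proofs of Theorems 1 and 2, Conditions 1–3 are assumed. There, $c$ and $C$ denote positive constants depending only on $(a,\kappa,r,M,\mathcal T)$ and on fixed smooth functions. We write $\|\xi\|_*=(E|\xi|^2)^{1/2}$ and $t_j^\circ=t_j+s_0$.

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5). It states that a polynomial of degree at most $k$ in jointly Gaussian variables, or an $L^2$ limit of such polynomials, has $L^4$ norm at most $3^{k/2}$ times its $L^2$ norm.

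The first lemma follows the analysis of averaging in Polyak and Juditsky (1992) and Bach and Moulines (2013).

**Lemma 1.** Let $(V_i,T_i)$ be independent copies of $(V,T)$, with $V$ in a separable Hilbert space. Put $\Sigma=E(V\otimes V)$ and $\|u\|_\Sigma=\|\Sigma^{1/2}u\|$. Suppose that $\varepsilon=T-\langle V,\theta\rangle$ satisfies $E(\varepsilon V)=0$. Suppose also that $E\|V\|^4$, $E\varepsilon^4$ and $\|\theta\|$ are at most $C_0\ge1$, and that $E\langle V,u\rangle^4\le C_0\|u\|_\Sigma^4$ for all $u$. Take $\lambda=1/(2C_0)$ in (3). Then every linear functional with $|\ell(u)|\le\|u\|_\Sigma$ for all $u$ satisfies
$$
\|\ell(\bar\theta-\theta)\|_*\le Cn^{-1/2},
$$
where $C$ depends only on $C_0$.

*Proof.* Put $d_i=\theta_i-\theta$ and $g_i=(\varepsilon_i-\langle V_i,d_{i-1}\rangle)V_i$, so that $d_i=d_{i-1}+\lambda g_i$. Given the past, $g_i$ has mean $-\Sigma d_{i-1}$. The Cauchy–Schwarz inequality gives
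$$
E\|g_i\|^2\le2C_0(1+E\|d_{i-1}\|_\Sigma^2),\qquad E\langle g_i,u\rangle^2\le2C_0\|u\|_\Sigma^2(1+E\|d_{i-1}\|_\Sigma^2).
$$
Hence $E\|d_i\|^2\le E\|d_{i-1}\|^2-\lambda E\|d_{i-1}\|_\Sigma^2+\lambda$. Summing gives $\sum_{i<n}E\|d_i\|_\Sigma^2\le Cn$.

The vectors $m_i=g_i+\Sigma d_{i-1}$ are martingale differences, and $d_i=(\mathrm{Id}-\lambda\Sigma)d_{i-1}+\lambda m_i$. With $A_k=\sum_{j=0}^{k-1}(\mathrm{Id}-\lambda\Sigma)^j$,
$$
n(\bar\theta-\theta)=-A_n\theta+\lambda\sum_{i=1}^{n-1}A_{n-i}m_i .
$$
Since $0\le\lambda\Sigma\le\mathrm{Id}$, we have $\|\Sigma^{1/2}A_n\|^2\le n/\lambda$ and $\|\lambda\Sigma A_k\|\le1$. By the Riesz theorem, $\ell(u)=\langle v,\Sigma^{1/2}u\rangle$ for some $v$ with $\|v\|\le1$. Orthogonality of the $m_i$ now yields
$$
n^2E\ell(\bar\theta-\theta)^2\le n\|\theta\|^2/\lambda+2C_0\sum_{i=1}^{n-1}(1+E\|d_{i-1}\|_\Sigma^2)\le Cn. \qquad\square
$$

**Lemma 2.** We have $1/4\le w_0\le1$, and hence $|t_j^\circ|\le4\mathcal T$. For $\chi_1,\chi_2\in C_c^\infty(\mathbb R)$, let
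$$
\Xi(\omega)=\iint(\hat R_l-R_l)(s,t)\chi_1(s)\chi_2(t)e^{-i\omega(s-t)}ds\,dt .
$$
For every non-random bounded function $v$ with compact support,
$$
\|\Xi(\omega)\|_*\le Cn^{-1/2}\langle\omega\rangle^{2a},\qquad \Big\|\int v\,\Xi\Big\|_*\le Cn^{-1/2}\|\langle\cdot\rangle^{2a}v\|_2. \tag{S1}
$$
Moreover, $\int\hat u(t)e^{-\eta t}dt=w_1F(\eta)+O_p(n^{-1/2})$ for a number $w_1\ge c$.

*Proof.* In case (ii), $w_0=1$. In case (i), $E|\langle W,B\rangle|\le M$, so $w_0\ge\frac34\cos\frac15-\frac14-\frac15\ge\frac14$.

We next find the projection of $\psi(Y)$ on the quadratic polynomials. In case (ii) it is
$$
E\{\psi(Y)\mid W\}=\tfrac12Ee^2+\langle W,E(eB)\rangle+\tfrac12\langle W\otimes W,E(B\otimes B)\rangle .
$$
In case (i), let $\tilde W=W-EW$ have covariance $\Gamma$. Gaussian integration by parts, conditionally on $(S,e)$, gives
$$
E\{\psi(Y)\tilde W\}=\Gamma E\{\psi'(Y)B\},\qquad E\{\psi(Y)(\tilde W\otimes\tilde W-\Gamma)\}=\Gamma E\{\psi''(Y)B\otimes B\}\Gamma .
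$$
The projection is therefore
$$
E\psi(Y)+\langle\tilde W,E\{\psi'(Y)B\}\rangle+\tfrac12\langle\tilde W\otimes\tilde W-\Gamma,E\{\psi''(Y)B\otimes B\}\rangle .
$$
In both cases its $(X_l,X_1)$ block is $R_l/2$. The norm of its coefficients, $E\psi(Y)^4$ and $E\|W\|^8$ are bounded in terms of $M$. The fourth-moment inequality required in Lemma 1 is assumed in case (ii), and follows from hypercontractivity in case (i).

The bound $\|A_{l1}\|_{(-a)}^2\le C\,EQ^2$ also holds in case (i). Indeed, $EQ^2\ge2\|\Gamma^{1/2}A\Gamma^{1/2}\|_{HS}^2$. By Condition 1, the map $u\mapsto u_l$, with values normed by $\|\cdot\|_{(-a)}$, factors as $O_l\Gamma^{1/2}$ with $\|O_l\|^2\le M$. Thus $A_{l1}=(O_l\otimes O_1)(\Gamma^{1/2}A\Gamma^{1/2})$ has the stated bound.

By duality and Lemma 1, applied to real and imaginary parts, every kernel $\Omega$ on $\mathbb R^2$ satisfies
$$
\Big\|\iint(\hat R_l-R_l)\,\Omega\Big\|_*\le Cn^{-1/2}\|\Omega\|_{(a)}.
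$$
The first bound in (S1) follows from $\langle\omega_1\rangle\le\langle\omega\rangle\langle\omega_1\pm\omega\rangle$. For the second, take $\Omega(s,t)=\chi_1(s)\chi_2(t)\int v(\omega)e^{-i\omega(s-t)}d\omega$, and put $k_j=\langle\cdot\rangle^a|\mathcal F\chi_j|$. Then
$$
\langle\omega_1\rangle^a\langle\omega_2\rangle^a|\mathcal F\Omega|\le\int|v(\omega)|\langle\omega\rangle^{2a}k_1(\omega_1+\omega)k_2(\omega_2-\omega)d\omega .
$$
By the Cauchy–Schwarz inequality, the square of the right side is at most
$$
\|k_1\|_\infty\|k_2\|_1\int|v(\omega)|^2\langle\omega\rangle^{4a}k_1(\omega_1+\omega)k_2(\omega_2-\omega)d\omega .
$$
Integration over $\omega_1$ and $\omega_2$ proves (S1).

Similarly, the linear projection of $\psi_1(Y)$ has slope $E\{\psi_1'(Y)B\}$. Lemma 1 and Condition 1 give the last claim, with $w_1=E\{\psi_1'(Y)e^{-\eta(S-s_0)}\}$. This is bounded below because $\psi_1'=1$ in case (ii) and $\Pr(|Y|\le5M)\ge1/2$ in case (i). $\square$

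**Lemma 3.** For all $z=\eta+i\omega$,
$$
|F(\pm z)|\ge c\langle\omega\rangle^{-\gamma},\qquad |F(\pm z)|+|F'(\pm z)|\le C\langle\omega\rangle^{-\gamma},
$$
$$
\Big|F(z)-z^{-\gamma}\sum_jc_je^{-zt_j^\circ}\Big|\le C\langle\omega\rangle^{-\gamma-1}.
$$

*Proof.* Integrating by parts $\gamma+1\le r$ times on each window gives
$$
z^\gamma F(z)=\sum_j\Big(c_j+\frac{c_{j\gamma}}z\Big)e^{-zt_j^\circ}+\frac1z\int(\beta^\circ)^{(\gamma+1)}(t)e^{-zt}dt,
$$
where the derivative is taken piecewise. The same identity holds at $-z$, and an analogous one holds for $t\beta^\circ(t)$. These give all the upper bounds. Since $J\le M+1$,
$$
|z^\gamma e^{zt_1^\circ}F(z)-c_1|\le M^2e^{-\eta/M}+3M^2/\eta\le1/(2M).
$$
The same bound holds for $|(-z)^\gamma e^{-zt_J^\circ}F(-z)-c_J|$. The lower bounds follow from $|c_1|,|c_J|\ge1/M$. $\square$

Define the following functions of $\omega$:
$$
\xi_l=\frac{\hat H_l-H_l}{H},\qquad \xi=\xi_1,\qquad \upsilon=\frac{\hat N-N}{H}-\frac NH\,\xi,\qquad \epsilon(\omega)=i\int_0^\omega\upsilon,\qquad \delta_n(\omega)=n^{-1/2}\langle\omega\rangle^{2p+1/2}.
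$$
By (2) and Lemma 3, $|H|\ge c\langle\omega\rangle^{-2\gamma}$, and $N/H$ and $H'/H$ are bounded. Apply (S1) with $\chi_1(s)=\chi(s)s^je^{-\eta s}$ and $\chi_2(t)=\chi(t)t^ke^{\eta t}$, for $j,k\in\{0,1\}$. This gives
$$
\begin{aligned}
\|\xi_l(\omega)\|_*+\|\xi'(\omega)\|_*+\|\upsilon(\omega)\|_*&\le Cn^{-1/2}\langle\omega\rangle^{2p},\\
\Big\|\int v\,\xi_l\Big\|_*+\Big\|\int v\,\upsilon\Big\|_*&\le Cn^{-1/2}\|\langle\cdot\rangle^{2p}v\|_2.
\end{aligned}\tag{S2}
$$
In particular, $\|\epsilon(\omega)\|_*\le C\delta_n(\omega)$. The choice of $K$ gives
$$
n^{-1/2}K^{2p+1/2}=K^{\gamma-r}\le K^{-1}. \tag{S3}
$$

**Lemma 4.** There is an event $\mathcal E$ with $\Pr(\mathcal E)\to1$ on which $|\xi|\le1/2$ throughout $[-\bar K,\bar K]$. For $|\omega|\le\bar K$,
$$
E\big[\{|\hat U/U-1-\epsilon|+|\hat U/U-1|^2\}1_{\mathcal E}\big]\le C\delta_n(\omega)^2. \tag{S4}
$$
Moreover, $\hat F=\mu_nF\hat U/U$ for a random constant $\mu_n=1+O_p(n^{-1/2})$.

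*Proof.* Let $\mathcal E$ be the event that $\int_{-\bar K}^{\bar K}(|\xi|+|\xi'|+|\upsilon|)\le1/2$. By (S2) and (S3), the mean of this integral is at most $Cn^{-1/2}\bar K^{2p+1}\le CK^{-1/4}$. Hence $\Pr(\mathcal E)\to1$.

On $\mathcal E$ we have $|\xi|\le1/2$ and $|\epsilon|\le1/2$, and
$$
\frac{\hat N}{\hat H}-\frac NH=\frac{\upsilon}{1+\xi}=\upsilon-\frac{\upsilon\xi}{1+\xi}.
$$
By (2) and Lemma 3, $U=\exp(i\int_0^\omega N/H)$. Thus $\hat U/U=\exp(\epsilon+\epsilon_2)$, where
$$
|\epsilon_2(\omega)|\le2\int_{-|\omega|}^{|\omega|}|\upsilon\xi|\le\frac12\quad\text{on }\mathcal E,\qquad E\{|\epsilon_2(\omega)|1_{\mathcal E}\}\le C\delta_n(\omega)^2.
$$
The inequality $|e^w-1-w|\le|w|^2$ for $|w|\le1$ proves (S4).

For $\phi\in C_c^\infty(\mathbb R)$, Parseval's identity applied to $\beta^\circ e^{-\eta t}$ and $\phi e^{\eta t}$ reads
$$
\int\beta^\circ\phi=\frac1{2\pi}\int F(z)\int\phi(t)e^{zt}dt\,d\omega. \tag{S5}
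$$
Take $\phi=\chi e^{\eta t}$. The left side is $F(-\eta)$, and the inner integral decays faster than any power of $\omega$. By (S4), $\hat\varrho=\varrho+O_p(n^{-1/2})$. The errors of $\hat H(\eta)$ and $\hat w_0$ have the same order. All three targets are bounded and bounded away from zero. By Lemmas 2 and 3, the sign in Step 2 is that of $F(\eta)$ with probability tending to one. Hence $\mu_n=\hat F(\eta)/F(\eta)=1+O_p(n^{-1/2})$. $\square$

The next lemma isolates the error that all edges have in common.

**Lemma 5.** For $\phi$ as in (4), define
$$
D_\phi(x)=\frac1{2\pi}\int_{-\bar K}^{\bar K}z^{-\gamma}e^{zx}\check\phi(z)\epsilon(\omega)\,d\omega .
$$

(i) Uniformly in $t\in I$, $\hat b_\phi(t)=b_\phi(t)+\sum_jc_jD_\phi(t-t_j^\circ)+O_p(K^{-r})$.

(ii) Over $|x|\le12\mathcal T$, $\sup|D_\phi|=O_p(K^{1-r})$ and $\sup|D_\phi'|=O_p(K^{2-r})$.

(iii) If $1/(3M)\le|x|\le2$, then $\|D_\phi(x)\|_*\le CK^{-r}$.

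*Proof.* Integration by parts gives, for every $k$,
$$
|\check\phi(z)|+\langle\omega\rangle|\check\phi'(z)|\le C_k(1+|\omega|/K)^{-k}. \tag{S6}
$$
Together with (S3), this implies
$$
\int\langle\omega\rangle^{-s}\delta_n(\omega)^j|\check\phi(z)|d\omega\le CK^{1-s+j(\gamma-r)},\qquad j=1,2,\quad 0\le s\le\gamma+1. \tag{S7}
$$
Part (ii) follows by taking absolute values under the integral and using $(j,s)=(1,\gamma)$ and $(1,\gamma-1)$.

For (i), (S5) gives $b_\phi(t)=(2\pi)^{-1}\int F(z)e^{zt}\check\phi(z)d\omega$. By (S6), the range $|\omega|>\bar K$ contributes less than any power of $1/K$. On the remaining range,
$$
\frac{\hat F}{\mu_n}-F=z^{-\gamma}\sum_jc_je^{-zt_j^\circ}\epsilon+\Big(F-z^{-\gamma}\sum_jc_je^{-zt_j^\circ}\Big)\epsilon+F\Big(\frac{\hat U}U-1-\epsilon\Big).
$$
The first term produces $\sum_jc_jD_\phi(t-t_j^\circ)$. By Lemma 3 and (S7) with $(j,s)=(1,\gamma+1)$, the second contributes $O_p(K^{-r})$ uniformly in $t$. By (S4) and (S7) with $(j,s)=(2,\gamma)$, the third contributes $O_p(K^{\gamma+1-2r})=O_p(K^{-r})$. In particular $\hat b_\phi/\mu_n=O_p(1)$ uniformly, so removing $\mu_n$ costs only $O_p(n^{-1/2})$.

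For (iii), Fubini's theorem gives $D_\phi(x)=\frac i{2\pi}\int_{-\bar K}^{\bar K}v_x\upsilon$. For $\omega>0$, $v_x(\omega)$ is the integral of $z^{-\gamma}e^{zx}\check\phi(z)$ over the frequencies in $[\omega,\bar K]$. For $\omega<0$, it is minus the integral over $[-\bar K,\omega]$. Since $|x|\ge1/(3M)$, integrating $e^{zx}$ by parts and using (S6) gives
$$
|v_x(\omega)|\le C_k\langle\omega\rangle^{-\gamma}(1+|\omega|/K)^{-k}.
$$
By (S2) and (S3), $\|D_\phi(x)\|_*\le Cn^{-1/2}K^{2p-\gamma+1/2}=CK^{-r}$. $\square$

The last lemma concerns the setting of Theorem 3. Bounding a divergence by moments of all orders is a device from multi-reference alignment (Bandeira et al., 2020). Here we also keep track of the frequencies within each moment.

For a nonzero $\beta$ supported in $[0,1]$ with $\int\beta=0$, put $\|\beta\|_f^2=\int|\mathcal F\beta|^2f$. Let $P_\beta$ be the law of $(X,Y)$ when $e\sim\mathcal N(0,\sigma^2-\|\beta\|_f^2)$ is independent of $S$. Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

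**Lemma 6.** Let $\beta,\tilde\beta$ be two such functions, with $|\mathcal F\beta|^2f$ and $|\mathcal F\tilde\beta|^2f$ at most $A_0\langle\omega\rangle^{-2p}$. If $\sigma$ is large enough in terms of $A_0$ and $p$, then
$$
d_H^2(P_\beta,P_{\tilde\beta})\le C\mathcal D^2,\qquad \mathcal D^2=\int|\mathcal F(\beta-\tilde\beta)|^2f(\omega)\langle\omega\rangle^{-2p}d\omega,
$$
where $C$ depends only on $g$, $p$ and $\sigma$.

*Proof.* Divide $Y$ and the coefficients by $\sigma$. We may then take $\sigma=1$, with $A_0$ as small as we wish. Under a reference law $P_*$, let $Y$ be standard normal and independent of $X$.

By (6), $\int X(t)\beta(t-s)dt=\varsigma x_s$, where $x_s$ is standard normal and $\varsigma=\|\beta\|_f$ does not depend on $s$. Let $h_k$ be the orthonormal Hermite polynomials. By Mehler's formula, $\Lambda=dP_\beta/dP_*$ equals
$$
\int\frac{g(s)}{\sqrt{1-\varsigma^2}}\exp\Big\{\frac{Y^2}2-\frac{(Y-\varsigma x_s)^2}{2(1-\varsigma^2)}\Big\}ds=\sum_{k\ge0}h_k(Y)\Pi_k,\qquad \Pi_k=\int g(s)\varsigma^kh_k(x_s)ds .
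$$
Define $\tilde\Lambda$ and $\tilde\Pi_k$ in the same way. Jointly Gaussian standard normal variables satisfy $Eh_k(x)h_k(x')=(Exx')^k$. With (6), this gives
$$
E(\Pi_k-\tilde\Pi_k)^2=\int_{\mathbb R^k}\Big|\mathcal Fg\Big(\sum_j\omega_j\Big)\Big|^2\Big|\prod_j\mathcal F\beta(\omega_j)-\prod_j\mathcal F\tilde\beta(\omega_j)\Big|^2\prod_jf(\omega_j)\,d\omega .
$$

Write the difference of products as a telescoping sum of $k$ terms. In each term keep the factor containing $\beta-\tilde\beta$, and bound the other $k-1$ factors by the hypothesis. We have $|\mathcal Fg|^2\le C\langle\cdot\rangle^{-2p}$ and, since $2p>1$,
$$
\langle\cdot\rangle^{-2p}*\langle\cdot\rangle^{-2p}\le C_p\langle\cdot\rangle^{-2p}.
$$
Integrating out those $k-1$ variables therefore gives
$$
E(\Pi_k-\tilde\Pi_k)^2\le Ck^2(C_pA_0)^{k-1}\mathcal D^2.
$$
The variable $h_k(Y)(\Pi_k-\tilde\Pi_k)$ has degree $2k$. If $C_pA_0\le1/36$, hypercontractivity gives
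$$
\|\Lambda-\tilde\Lambda\|_{L^4(P_*)}\le C\mathcal D\sum_{k\ge1}3^kk\,6^{-(k-1)}\le C\mathcal D.
$$

For small $A_0$ we also have $\varsigma\le1/5$. Jensen's inequality then gives
$$
E_{P_*}\Lambda^{-2}\le\sup_sE_{P_*}\exp\{\varsigma(x_s^2+Y^2)/(1-\varsigma)\}\le2.
$$
Finally, $d_H^2\le E_{P_*}\{(\Lambda-\tilde\Lambda)^2/\Lambda\}\le\sqrt2\,\|\Lambda-\tilde\Lambda\|_{L^4(P_*)}^2$. $\square$

## S3 Proofs of Theorems

### S3.1 Proof of Theorem 1

**Proof of (i).** The function
$$
\beta^\circ(t)-\sum_j\sum_{k=\kappa}^{r-1}c_{jk}(t-t_j^\circ)_+^k/k!
$$
has a derivative of order $r-1$ that is Lipschitz with constant $M$. The kernel $\phi_0$ annihilates polynomials of degree less than $r$. It also satisfies $\int(x+y)_+^k\phi_0(y)dy=k!\,\Psi^{(r-1-k)}(x)$ for $k<r$. Hence, uniformly in $t$,
$$
b_{\phi_0}(t)=\sum_j\sum_{k=\kappa}^{r-1}c_{jk}K^{-k}\Psi^{(r-1-k)}\{K(t-t_j^\circ)\}+O(K^{-r}). \tag{S8}
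$$

**(1) The preliminary fit.** By (S8), Lemma 5(i)–(ii) and $r\ge\kappa+2$,
$$
\sup_{t\in I}\Big|K^\kappa\hat b_0(t)-\sum_jc_j\Phi\{K(t-t_j^\circ)\}\Big|=O_p(K^{-1}).
$$
The true configuration is admissible in Step 3. The fitted and true sums of pulses therefore differ uniformly by $O_p(K^{-1})$.

For $K>8M$, each pulse in one sum meets at most one pulse in the other. An unmatched pulse would cause a difference of at least $1/M$. Thus, with probability tending to one, $\hat J=J$ and the pulses are matched in order.

For $1/M\le|y|,|y'|\le M$,
$$
\|y\Phi-y'\Phi(\cdot-x)\|_\infty\ge c\{|y-y'|+\min(|x|,1)\}.
$$
For $|x|\le1/2$ this holds because the difference equals $(y-y')t+y'x$ on $[-1/2,1/2]$. For $|x|\ge4$ the supports do not overlap. The remaining range follows by compactness, since a nonzero compactly supported function is not proportional to a proper translate of itself. Consequently,
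$$
\tilde c_j-c_j=O_p(K^{-1}),\qquad \tilde t_j-t_j^\circ=O_p(K^{-2}). \tag{S9}
$$

**(2) The zeros.** Since $K^\kappa\hat b_0(t_j^\circ\pm1/K)=\pm c_j+o_p(1)$, the function $\hat b_0$ has a zero $t_j^\circ+\Delta$ with $|\Delta|\le1/K$, with probability tending to one. On $[-1,1]$ we have $\Psi^{(r-1-k)}(x)=x^{k-\kappa+1}/(k-\kappa+1)!$. By (S8) and Lemma 5(i), every such zero satisfies
$$
0=c_j\Delta+O(\Delta^2)+K^{\kappa-1}\sum_kc_kD_{\phi_0}(t_j^\circ+\Delta-t_k^\circ)+O_p(K^{\kappa-1-r}). \tag{S10}
$$
Lemma 5(ii) gives $\Delta=O_p(K^{\kappa-r})$. By (S9), the zero nearest to $\tilde t_j$ is one of these zeros with probability tending to one. Thus
$$
\hat t_j-t_j^\circ=O_p(K^{\kappa-r})=O_p(K^{-2}). \tag{S11}
$$
This proves the claim that $\hat\beta$ vanishes away from the windows.

Now use (S11) in (S10). The term $\Delta^2$ is absorbed in the remainder. Removing $\Delta$ from the arguments of $D_{\phi_0}$ changes each value by $O_p(K^{-r})$, by Lemma 5(ii). The values with $k\ne j$ are then $O_p(K^{-r})$, by Lemma 5(iii). Dividing by $c_j$ gives
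$$
\hat t_j=t_j+s_0-K^{\kappa-1}D_{\phi_0}(0)+O_p(K^{\kappa-1-r}).
$$
The translation $s_0-K^{\kappa-1}D_{\phi_0}(0)$ does not depend on $j$. This proves (i).

**Proof of (ii).** We treat the first line of (5), the second being symmetric. We work on the event that $\hat J=J$ and $|\hat t_j-t_j^\circ|<1/K$ for all $j$.

Let $\bar\beta$ equal $\beta^\circ$ on $[t_j^\circ,t_{j+1}^\circ]$, and continue it to the left by its Taylor polynomial of degree $r-1$ at $t_j^\circ$. The support and the moments of $\phi_+$ give, uniformly over the range of $x$ in (5),
$$
b_{\phi_+}(\hat t_j+x)=\bar\beta(\hat t_j+x)+O(K^{-r}),\qquad b_{\phi_+}(\hat t_J+x)=0 .
$$
Apply Lemma 5(i) to both terms in (5). In the resulting sums, replace $\hat t_j,\hat t_J$ by $t_j^\circ,t_J^\circ$, and replace $\tilde c_j/\tilde c_J$ by $c_j/c_J$. By (S9), (S11) and Lemma 5(ii), each replacement costs $O_p(K^{-r})$. Hence, uniformly in $x$,
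$$
(\hat\beta-\bar\beta)(\hat t_j+x)=\sum_kc_kD_{\phi_+}(x+t_j^\circ-t_k^\circ)-\frac{c_j}{c_J}\sum_kc_kD_{\phi_+}(x+t_J^\circ-t_k^\circ)+O_p(K^{-r}).
$$

The term $k=j$ in the first sum cancels the term $k=J$ in the second. For large $n$, every other argument has absolute value in $[1/(3M),2]$. By Lemma 5(iii), the integral of $D_{\phi_+}^2$ over such arguments is $O_p(K^{-2r})$. Thus $\hat\beta-\bar\beta$ has $L^2$ norm $O_p(K^{-r})$ on each estimated half-window.

It remains to account for the intervals between $\hat t_j$ and $t_j^\circ$. On them, $|\bar\beta(t)|+|\beta^\circ(t)|\le C|t-t_j^\circ|^\kappa$. By (S11), they contribute $O_p(K^{-(r-\kappa)(\kappa+1/q)})$ to the $L^q$ error. For $q=1$,
$$
(r-\kappa)(\kappa+1)-r=\kappa(r-\kappa-1)\ge0 .
$$
For $q=2$ and $\kappa\ge1$,
$$
(r-\kappa)(\kappa+\tfrac12)-r=(r-\kappa)(\kappa-\tfrac12)-\kappa\ge\kappa-1\ge0 .
$$
In both cases the contribution is $O_p(K^{-r})$. $\square$

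### S3.2 Proof of Theorem 2

Define $\zeta$ by $1+\zeta=\hat U/\{U(1+\xi)\}$. By (S2) and Lemma 4, $E(|\zeta|^21_{\mathcal E})\le C\delta_n^2$. Since $H_l/H=F_l/F$,
$$
\hat F_l/\mu_n-F_l=F\xi_l+F_l\zeta+F\xi_l\zeta .
$$
Insert the three terms in (4).

- By (S2), (S3) and (S6), the first contributes a variable of root mean square at most $Cn^{-1/2}K^{2p-\gamma+1/2}=CK^{-r}$ at each $t\in I$.
- Smoothness of $\beta_l$ gives $|F_l(z)|\le C\langle\omega\rangle^{-r}\le C\langle\omega\rangle^{-\gamma-1}$. The second therefore contributes $O_p(K^{-r})$ uniformly, by (S7) with $(j,s)=(1,\gamma+1)$.
- The third contributes $O_p(K^{-r})$ uniformly, by the Cauchy–Schwarz inequality and (S7) with $(j,s)=(2,\gamma)$.

The frequency cutoff and the factor $\mu_n$ are handled as in Lemma 5. Finally, $\int\beta_l^\circ(t+x/K)\phi_+(x)dx=\beta_l^\circ(t)+O(K^{-r})$. Integrating the squared error over $I$ completes the proof. $\square$

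### S3.3 Proof of Theorem 3

Fix a coefficient $\beta_*$ that is smooth on the single window $[0,1]$, equals $t^\kappa$ on $[0,1/4]$ and equals $(1-t)^\kappa$ on $[3/4,1]$. Choose it so that $\int\beta_*=0$ and $\int t\beta_*(t)dt\ne0$. Fix an integer $L>\max(\nu,2)$ and a small constant $\varepsilon\in(0,1)$.

All coefficients constructed below have zero integral and satisfy Condition 3 with a bound independent of $n$ and $\varepsilon$. Their Fourier transforms are therefore at most $C\min(|\omega|,|\omega|^{-\gamma})$. By (6), Lemma 6 applies with fixed $A_0$ and $\sigma$. We choose $M_1$ large enough for the resulting laws $P_\beta$ to belong to $\mathcal P(M_1)$.

Suppose two of these coefficients differ by a function $u$ with three properties. It is supported in an interval of length $2/K$, it annihilates polynomials of degree less than $L$, and $\|u\|_1\le C\varepsilon K^{-r-1}$. Taylor's formula gives $|\mathcal Fu|\le C\|u\|_1\min(1,|\omega|/K)^L$. Also, $f\langle\omega\rangle^{-2p}\le C|\omega|^{-2\nu}$. By Lemma 6,
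$$
d_H^2\le C\varepsilon^2K^{-2r-2}K^{1-2\nu}=C\varepsilon^2/n. \tag{S12}
$$
The total variation distance between the two laws of the sample is at most $\sqrt n\,d_H$. For small $\varepsilon$ this is at most $1/2$.

**(1) The endpoints.** Put $\Delta=\varepsilon K^{\kappa-1-r}$. Let $\chi_0$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Choose $\varphi_k\in C_c^\infty(1,2)$ with $\int x^j\varphi_k(x)dx=1(j=k)$ for $0\le j,k<L$. Define
$$
u_0(t)=\{(t-\Delta)_+^\kappa-t_+^\kappa\}\chi_0(Kt),\qquad
u(t)=u_0(t)-\sum_{k<L}K\varphi_k(Kt)\int u_0(s)(Ks)^kds .
$$
Since $\|u_0\|_1\le C\Delta K^{-\kappa}$, the function $u$ has the three properties.

The coefficient $\beta_*+u$ equals $(t-\Delta)_+^\kappa$ for $t\le1/K$. On $[1/K,2/K]$ we have $|u^{(k)}|\le C\varepsilon K^{k-r}$ for $k\le r$. Hence $\beta_*+u$ satisfies Condition 3 with the window $[\Delta,1]$.

The two sets of endpoints are at $d_0$-distance $\Delta/2$, so no estimate is at distance less than $\Delta/4$ from both. By (S12), every estimator errs by at least $\Delta/4$ with probability at least $1/4$ under one of the two laws.

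**(2) The coefficient.** Let $\varphi\in C_c^\infty(0,1)$ be nonzero and annihilate polynomials of degree less than $L$. Put $K_0=\lfloor K/2\rfloor$ and
$$
\beta_\vartheta(t)=\beta_*(t)+\varepsilon K^{-r}\sum_{j=1}^{K_0}\vartheta_j\varphi\{K(t-1/4)-j+1\},\qquad \vartheta\in\{0,1\}^{K_0}.
$$
These coefficients satisfy Condition 3, and (S12) holds for neighbouring vertices.

We check that translation cannot bring them much closer together. For $|s|\le1$,
$$
\int t^2\{\beta_{\vartheta'}(t-s)-\beta_\vartheta(t)\}dt=2s\int t\beta_*(t)dt,
$$
so $|s|\le C\|\beta_{\vartheta'}(\cdot-s)-\beta_\vartheta\|_1$. Bounded variation gives $\|\beta_{\vartheta'}(\cdot-s)-\beta_{\vartheta'}\|_1\le C|s|$. Hence
$$
\|\beta_{\vartheta'}-\beta_\vartheta\|_1\le C\|\beta_{\vartheta'}(\cdot-s)-\beta_\vartheta\|_1 .
$$
This also holds for $|s|>1$, when the supports are disjoint. The difference on the right has support of measure at most two. Therefore, for $q=1,2$,
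$$
d_q(\beta_\vartheta,\beta_{\vartheta'})\ge c\varepsilon K^{-r-1}|\vartheta-\vartheta'|_1 .
$$

Given an estimator $\hat\beta$, let $\hat\vartheta$ minimize $d_q(\hat\beta,\beta_\vartheta)$ over $\vartheta$. The triangle inequality gives $d_q(\hat\beta,\beta_\vartheta)\ge d_q(\beta_{\hat\vartheta},\beta_\vartheta)/2$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that $\max_\vartheta E_\vartheta|\hat\vartheta-\vartheta|_1\ge K_0/4$ when neighbouring laws are within total variation $1/2$. Since $|\hat\vartheta-\vartheta|_1\le K_0$, some $\vartheta$ has $|\hat\vartheta-\vartheta|_1\ge K_0/8$ with probability at least $1/7$. On that event, $d_q(\hat\beta,\beta_\vartheta)\ge c\varepsilon K^{-r}$. $\square$

### S3.4 Proof of Theorem 4

**Proof of (i).** Let $\mathcal G$ be the $L^2$ closure of the variables $c+\langle W,b\rangle$. For $Q\in\mathcal G$ put $\mathcal L(Q)=E\{\ell_h(Y-Q)-\ell_h(Y)\}$. This functional is continuous and strictly convex.

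The function $\ell_h$ is 1-Lipschitz and satisfies $\rho_\tau\le\ell_h\le\rho_\tau+h$. For every $y>0$ it follows that
$$
\mathcal L(Q)\ge\min(\tau,1-\tau)E|Q|-2\Pr(|Y|>y)^{1/2}\|Q\|_*-2y-h .
$$
Gaussian variables satisfy $E|Q|\ge c\|Q\|_*$. Taking $y$ large shows that $\mathcal L$ is coercive. It therefore has a unique minimizer $Q$ in $\mathcal G$.

The first-order conditions are $E\ell_h'(Y-Q)=0$ and $E\{\ell_h'(Y-Q)\langle W-EW,u\rangle\}=0$ for all $u$. Gaussian integration by parts, conditionally on $(S,e)$, turns the second into
$$
E\big[\mathcal K_h(Y-Q)\{\langle\Gamma B,u\rangle-\operatorname{Cov}(Q,\langle W,u\rangle)\}\big]=0 .
$$
Hence $Q=c+\langle W,b\rangle$ for a constant $c$, with
$$
b=\frac{E\{\mathcal K_h(Y-Q)B\}}{E\mathcal K_h(Y-Q)}.
$$
By Condition 1, $Q$ determines the component $b_1$ uniquely. It equals $\beta*G_\tau$, where $dG_\tau/dG$ is proportional to $E\{\mathcal K_h(Y-Q)\mid S=s\}>0$.

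The Titchmarsh–Lions theorem (Hörmander, 1990, Theorem 4.3.3) states that convex hulls of supports add under convolution of compactly supported distributions. This gives the last claim.

**Proof of (ii).** Let $\zeta$ be an independent standard normal variable. Given $S=s$, the variable $Y-Q+h\zeta$ is normal with mean $\Theta s-EQ$. Its variance lies in $[h^2,C]$, where $C$ does not depend on $\Theta$ because $b$ is an average of values of $B$.

The first-order condition for the intercept says that $\Pr(Y-Q+h\zeta\le0)=\tau$. Dividing by $\Theta$ shows that $EQ/\Theta\to q_\tau$.

The weight $E\{\mathcal K_h(Y-Q)\mid S=s\}$ is the conditional density of $Y-Q+h\zeta$ at zero. Fix $\delta>\delta'>0$. For large $\Theta$, the weight is at most $Ce^{-c\Theta^2\delta^2}$ when $|s-q_\tau|\ge\delta$, and at least $ce^{-C\Theta^2\delta'^2}$ when $|s-q_\tau|\le\delta'$. The latter set has positive $G$-measure. Taking $\delta'/\delta$ small shows that $G_\tau$ converges weakly to the point mass at $q_\tau$. Continuity of translation in $L^2$ completes the proof. $\square$
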